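# A UNIVERSAL MINIMAX VARIANCE BOUND FOR SHAPE IN THREE OR MORE DIMENSIONS

Claude

*Autonomous unpublished manuscript*

Tyler's $M$-estimator attains the minimax asymptotic variance factor $1+2/m$ for the shape of an $m$-variate elliptical population. This constant is shown to be tied neither to elliptical populations nor to vector observations. Let the matrices of determinant one act on a standard Borel sample space with a quasi-invariant measure, and let the population be a linear deformation of an unknown rotation invariant distribution having a density. If $m\ge3$ and the shape is identifiable, then there is an equivariant $M$-estimator that is strongly consistent, uniformly asymptotically normal and of minimax variance, with variance factor at most $1+2/m$. The existence proof is not constructive. Under the same conditions, the information bound of a population equals $1+2/m$ exactly when its likelihood is that of a single angular Gaussian line or hyperplane. No sample space reduces Tyler's minimax variance by more than the factor $(m+1)/3$. For $m=2$, an identifiable model is constructed in which no estimator is uniformly consistent.

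*Key words and phrases.* Angular Gaussian distribution, Fisher information, Kazhdan's property (T), $M$-estimation, minimax variance, shape matrix.

**1. Introduction and summary.** For a sample $x_1,\dots,x_n$ in $\mathbb R^m$ with known center zero, the scatter estimator of Tyler (1987) maximizes

$$-\tfrac m4\operatorname{ave}\{\log(x_i'V^{-1}x_i/x_i'x_i)\}\tag{1.1}$$

over the set $\mathscr V$ of symmetric positive definite matrices of determinant one, the shape matrices. Let $\mathscr S$ be the space of symmetric matrices of trace zero, with inner product $\operatorname{tr}(S_1S_2)$ and dimension $N=(m-1)(m+2)/2$. An estimator $V_n$ is said to have *variance factor* $\sigma$ if $n^{1/2}\log(V^{-1/2}V_nV^{-1/2})$ is asymptotically normal on $\mathscr S$ with mean zero and covariance $2\sigma\,\mathrm{Id}$. Tyler's estimator has factor $1+2/m$ at every continuous elliptical population. This value is minimax; see Tyler (1983) and Remark 3.1 of Tyler (1987).

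An elliptical vector is an isotropic vector deformed by $V^{1/2}$. The same deformation can be applied to a subspace, a cluster of points or a tensor. This paper determines how far the minimax bound extends when the observation is an arbitrary object.

Let $G=SL(m,\mathbb R)$ and $K=SO(m)$. A *sample space* is a standard Borel space $\mathscr X$ with a Borel action of $G$ and a nonzero $\sigma$-finite measure $\nu$ whose null sets are preserved by $G$. Let $\mathscr P$ be the class of $K$-invariant distributions having a density with respect to $\nu$. The model is

$$P_V=\text{the law of }V^{1/2}X,\qquad X\sim P\in\mathscr P,\quad V\in\mathscr V,\tag{1.2}$$

where both $P$ and $V$ are unknown. Lebesgue measure on $\mathbb R^m$ gives the elliptical model. The only assumption to be placed on the sample space is the following.

CONDITION 1.1. No member of $\mathscr P$ is invariant under all of $G$.

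This condition is necessary for $V$ to be identifiable. It holds for every nontrivial linear action on a Euclidean space with Lebesgue measure. Indeed, the orbits of the elementary shears are polynomial curves, so by Poincaré recurrence an invariant distribution is carried by the fixed vectors.

One such space consists of the nonsingular indefinite symmetric matrices, such as Hessians at saddle points. For $m\ge3$ the stabilizer of such a matrix acts irreducibly on $\mathbb R^m$. Thus no direction or proper subspace can be attached to it equivariantly, and there is no such reduction to (1.1).

Let $\rho(P,Q)=\int(dP\,dQ)^{1/2}$ be the Hellinger affinity. Call $P$ *regular* if $S\mapsto(dP_{e^S}/d\nu)^{1/2}$ is differentiable in $L^2(\nu)$ at $S=0$. Since $K$ acts irreducibly on $\mathscr S$, a regular $P$ satisfies

$$\rho(P,P_{e^S})=1-\|S\|^2/\{16\sigma_0(P)\}+o(\|S\|^2)\tag{1.3}$$

for some $0<\sigma_0(P)\le\infty$. The Fisher information is $\mathrm{Id}/\{2\sigma_0(P)\}$, so $\sigma_0(P)$ is the information bound for the variance factor when $P$ is known. Put

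$$\sigma^*=\sup\{\sigma_0(P):P\in\mathscr P\text{ regular}\}.$$

For $m\ge3$ and under Condition 1.1, it is shown in Section 2 that

$$\frac3{m+1}\Big(1+\frac2m\Big)\le\sigma^*\le1+\frac2m,\tag{1.4}$$

and that both bounds are sharp. The main result is that $\sigma^*$ can be achieved without knowing $P$. Theorem 3.1 provides a counterpart of (1.1) on every such sample space. By Theorem 4.1, its maximizer has variance factor at most $\sigma^*$ at every $P\in\mathscr P$, regular or not, and satisfies an exponential error bound whose constants depend only on $m$.

Theorem 5.1 identifies all populations with $\sigma_0(P)=1+2/m$. Up to sufficiency, they are Tyler's angular Gaussian line, the dual hyperplane, and mixtures of the two. Section 6 shows that the restriction $m\ge3$ cannot be removed. For $m=2$, Tyler's constant is the smallest possible value of $\sigma^*$, and $\sigma^*$ can be infinite.

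Earlier improvements on Tyler's results for elliptical populations concern minimax bias [Adrover (1998)], efficiency at a given radial density [Hallin, Oja and Paindaveine (2006)] and finite sample error [Lau and Ramachandran (2025)]. Explicit criteria have been studied for positive semidefinite matrices by Dümbgen, Pauly and Schweizer (2015) and for subspaces by Ciobotaru and Mazza (2020). No minimax theorem covering all sample spaces appears to have been given.

The source of the uniformity is property (T) of Kazhdan (1967), and the operator inequalities behind (1.4) are not claimed as new. The upper one follows from the bound of Oh (2002), which builds on Howe and Tan (1992), by a spectral radius argument like that of Cowling, Haagerup and Howe (1988). The lower one is a form of Lemma 2.3 of Shalom (2000). Short proofs are included.

The new results are those of Sections 3–5. Section 3 combines the minimax argument of Huber (1964) with the resolvent construction of positive superharmonic functions, for which see Sullivan (1987). Section 5 uses the gradient estimate method of Cheng and Yau (1975) and Li and Wang (2002). The nearest relative of Theorem 5.1 is the theorem of Nevo and Zimmer (2002), which finds a flag manifold as a factor of a stationary action but does not concern the minimum of the information.

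**2. Information bounds.** Write $g\cdot V=gVg'$. The space $\mathscr V$ has a $G$-invariant Riemannian metric with distance $d(V,W)=\|\log(V^{-1/2}WV^{-1/2})\|$, volume $dV$ and Laplacian $\Delta$. The maps $S\mapsto g\cdot e^S$ are normal coordinates, and the volume of a ball $\mathscr B(V,r)$ grows at most exponentially in $r$. Haar probability on $K$ is denoted by $dk$.

After replacing $\nu$ by an equivalent probability and averaging over $K$, it may be assumed that $\nu\in\mathscr P$. The operators

$$U(g)u(x)=u(g^{-1}x)\{d(g\nu)/d\nu\}^{1/2}(x)$$

form a continuous unitary representation of $G$ on $L^2(\nu)$, and $U(g)$ sends the root density of $P$ to that of $gP$. Condition 1.1 says that $U$ has no nonzero invariant vector.

Let $\Pi=\int U(k)\,dk$, and let $A_V=\Pi U(g)\Pi$ for any $g$ with $gg'=V$. Then $\rho(P,Q_V)\le\|A_V\|$ for $P,Q\in\mathscr P$, and

$$A_{k\cdot V}=A_V,\qquad A_V^*=A_{V^{-1}},\qquad A_{gg'}A_W=\int A_{gk\cdot W}\,dk.\tag{2.1}$$

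For the unit sphere, with action $\theta\mapsto g\theta/\|g\theta\|$, the class $\mathscr P$ contains only the uniform distribution. Its deformation is the angular Gaussian distribution, with density $(\theta'V^{-1}\theta)^{-m/2}$. In this case $A_V=\Xi(V)\Pi$, where

$$\Xi(V)=E\{(\theta'V^{-1}\theta)^{-m/4}\}$$

with $\theta$ uniform. Note that $\Xi(V)<1$ for $V\ne I$. The score $\frac m2\theta'S\theta$ has variance $m\|S\|^2/\{2(m+2)\}$, so $\sigma_0=1+2/m$.

THEOREM 2.1. *If $m\ge3$ and Condition* 1.1 *holds, then $\|A_V\|\le\Xi(V)$ for all $V$. Hence $V$ is identifiable and $\sigma^*\le1+2/m$, with equality for the sphere.*

PROOF. Take $V=\operatorname{diag}(e^{v_1},\dots,e^{v_m})$ with $v_1\ge\dots\ge v_m$. For $i\le m/2$, put $s_i=(v_i-v_{m+1-i})/4$. Let $G_i$ be the copy of $SL(2,\mathbb R)$ acting on coordinates $i$ and $m+1-i$. Let $a_i=\operatorname{diag}(e^{s_i},e^{-s_i})\in G_i$, and let $\Pi_i$ project onto the vectors fixed by the rotations in $G_i$. It is first shown that

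$$\|\Pi_iU(a_i)\Pi_i\|\le(1+2s_i)e^{-s_i}.\tag{2.2}$$

Since $m\ge3$, there is a third coordinate $j$. The shears $z(y)=I+(y_1e_i+y_2e_{m+1-i})e_j'$ form a copy of $\mathbb R^2$, and $gz(y)g^{-1}=z(gy)$ for $g\in G_i$. Let $F$ be the projection valued spectral measure of $y\mapsto U(z(y))$. For Borel sets $\Omega\subset\mathbb R^2$,

$$U(g)^{-1}F(\Omega)U(g)=F(g'\Omega).$$

By Howe and Moore (1979), if a unitary representation of $G$ has no nonzero invariant vector, then no closed noncompact subgroup fixes a nonzero vector. Thus $F(\{0\})=0$.

Let $u$ and $w$ be unit vectors in the range of $\Pi_i$. Under the probability $\|F(\cdot)u\|^2$ the direction is uniform. Under $\|F(\cdot)U(a_i)w\|^2$ it is bivariate angular Gaussian with matrix $a_i^{-2}$. For a partition of the punctured plane into sectors $\Omega$,

$$|\langle U(a_i)w,u\rangle|\le\sum_\Omega\|F(\Omega)U(a_i)w\|\,\|F(\Omega)u\|.$$

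As the partition is refined, the right side tends to

$$\frac2\pi\int_0^{\pi/2}(e^{-2s_i}\cos^2\phi+e^{2s_i}\sin^2\phi)^{-1/2}d\phi\le\int_0^1\min(e^{s_i},e^{-s_i}/y)\,dy=(1+2s_i)e^{-s_i}.$$

This proves (2.2).

Now $V^{1/2}=a_0\prod_{i\ge1}a_i$, where $a_0$ commutes with every $G_i$. Hence $A_V=\Pi U(a_0)\prod_i\{\Pi_iU(a_i)\Pi_i\}\Pi$, and

$$\|A_V\|\le\{1+d(I,V)\}^{m/2}\exp\Big(-\sum_is_i\Big).\tag{2.3}$$

Let $\bar v$ be a median of the $v_i$. Reducing a normal vector to its direction cannot decrease an affinity, and so

$$\Xi(V)\ge\rho\{N_m(0,e^{\bar v}I),N_m(0,V)\}=\prod_{i=1}^m\Big(\cosh\frac{v_i-\bar v}2\Big)^{-1/2}\ge\exp\Big(-\sum_is_i\Big).$$

Therefore $\|A_W\|\le\{1+d(I,W)\}^{m/2}\Xi(W)$ for all $W$.

By (2.1), $(A_V^*A_V)^p$ is an average of operators $A_W$ with $d(I,W)\le2p\,d(I,V)$, and the averaging measure does not depend on the sample space. The case of the sphere shows that the same average of $\Xi(W)$ is $\Xi(V)^{2p}$. Thus

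$$\|A_V\|^{2p}\le\{1+2p\,d(I,V)\}^{m/2}\,\Xi(V)^{2p}.$$

Taking roots and letting $p\to\infty$ gives $\|A_V\|\le\Xi(V)$. Identifiability follows because $\Xi(V)<1$ for $V\ne I$, and the bound on $\sigma^*$ follows from (1.3). □

Some averaging operators are needed next. For a $K$-invariant probability $\mu$ on $\mathscr V$, put

$$A_\mu=\int A_W\,\mu(dW),\qquad M_\mu f(gg')=\int f(g\cdot W)\,\mu(dW).$$

The $A_\mu$ commute with one another, and so do the $M_\mu$. This is Gelfand's observation: both are convolutions by measures on $G$ that are $K$-invariant on both sides, and transposition fixes such measures while reversing products. The two families are related as follows:

$$f(V)=U(V^{1/2})u,\ \ u=\Pi u\quad\Longrightarrow\quad M_\mu f(V)=U(V^{1/2})A_\mu u.\tag{2.4}$$

Fix a random element $T$ of $\mathscr S$ whose density is smooth, depends only on $\|S\|$ and vanishes for $\|S\|\ge1$. Let $b=E\|T\|^2$. Write $A_t$ and $M_t$ when $\mu$ is the law of $e^{tT}$. Since $T$ and $-T$ have the same law, $A_t$ is self-adjoint and $M_t$ is symmetric with respect to $dV$. Also $M_tf(V)=\int\kappa_t(V,W)f(W)\,dW$, where $\kappa_t$ is smooth, $G$-invariant and zero for $d(V,W)\ge t$. For smooth $w$ of compact support,

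$$M_tw=w+\frac{bt^2}{2N}\Delta w+O(t^3).\tag{2.5}$$

LEMMA 2.1. *For $m\ge2$ and any sample space, regular populations exist, and as $t\to0$ through the values $2^{-i}$,*

$$\liminf t^{-2}(1-\|A_t\|)\ge b/(16\sigma^*).$$

PROOF. Let $u=\Pi u$ be a nonnegative unit vector, and let $w=A_\delta u$. By (2.4) and the smoothness of $\kappa_\delta$, the map $V\mapsto U(V^{1/2})w$ is smooth. The bounds on its derivatives near $I$ depend only on $\delta$ and $m$. Thus the population $P$ with density $w^2/\|w\|^2$ is regular, and

$$\langle(1-A_t)w,w\rangle=\|w\|^2bt^2/\{16\sigma_0(P)\}+O_\delta(t^3).\tag{2.6}$$

Suppose $\|A_t\|>1-ct^2$ for arbitrarily small $t=2^{-i}$. As $A_t$ is self-adjoint and preserves positivity, $u$ can be chosen so that

$$\tfrac12E\|U(e^{tT/2})u-u\|^2=1-\langle A_tu,u\rangle\le ct^2.$$

Fix a small $\delta=2^{-j}$ and take $t<\delta$. Since $\delta/t$ is an integer, the triangle inequality gives $1-\langle A_\delta u,u\rangle\le c\delta^2$, and so $\|w\|\ge1-c\delta^2$. The contraction $A_\delta$ commutes with $(1-A_t)^{1/2}$, so the left side of (2.6) is at most $ct^2$. Hence

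$$(1-c\delta^2)^2\,b/(16\sigma^*)\le c+O_\delta(t).$$

Let $t\to0$ and then $\delta\to0$. □

THEOREM 2.2. *For $m\ge2$ and any sample space, $\sigma^*\ge3(m+2)/\{m(m+1)\}$. Equality holds for the space of complete flags of subspaces of $\mathbb R^m$.*

PROOF. Let $w$ be real, smooth and compactly supported on $\mathscr V$, with $\int w^2dV=1$. Normalize Haar measure $dh$ on $G$ so that $h\mapsto h\cdot I$ carries it to $dV$. Let $h$ have density $w^2(h^{-1}\cdot I)$, and let $X\sim\nu$ be independent of $h$. The law $P$ of $hX$ belongs to $\mathscr P$, and $\rho(P,gP)$ is at least the affinity between the laws of $h$ and $gh$. Since $G$ is unimodular, that affinity is at least $\int w(h\cdot I)w(hg\cdot I)\,dh$. By (2.5),

$$\|A_t\|\ge\int w\,M_tw\,dV=1-\frac{bt^2}{2N}\int\|\nabla w\|^2dV+O(t^3).$$

The infimum of the last integral is the bottom of the spectrum of $-\Delta$, which is the squared norm of the half-sum of the positive roots [Helgason (1984), Chapter IV]. The roots here are $(v_i-v_j)/2$, so the infimum is $\sum_i(m+1-2i)^2/16=m(m^2-1)/48$. Lemma 2.1 gives $\sigma^*\ge6N/\{m(m^2-1)\}$, which is the stated bound.

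For flags, $\mathscr P$ has one member. The likelihood of the flag spanned by the successive columns of $k\in K$ is the reciprocal of the product of the leading principal minors of $k'V^{-1}k$. The gradient of its logarithm at $I$ has eigenvalues $(m+1)/2-i$ and squared norm $m(m^2-1)/12$. Equating this to $N/(2\sigma_0)$ gives equality. □

**3. Existence of the criterion.** The function in (1.1) is the logarithm of a root likelihood that is an eigenfunction of every $M_\mu$. For estimation, the corresponding inequalities are enough. Because the $M_\mu$ commute, these inequalities can be arranged simultaneously.

THEOREM 3.1. *Suppose $m\ge3$ and Condition* 1.1 *holds. There are a $G$-invariant Borel set $\mathscr X_0$ with $\nu$-null complement and a Borel function $\ell$ on $\mathscr X_0\times\mathscr V$, smooth in $V$ and with $\ell(x,I)=0$, such that for all $x\in\mathscr X_0$, $g\in G$ and $V\in\mathscr V$:*

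(i) *$\ell(gx,g\cdot V)=\ell(x,V)+\ell(gx,g\cdot I)$;*

(ii) *the derivatives of order $p\ge1$ of $S\mapsto\ell(x,g\cdot e^S)$ are bounded on $\|S\|\le1$ by a constant depending only on $m$ and $p$;*

(iii) *$\int\exp\{\ell(kx,V)\}\,dk\le\Xi(V)$;*

(iv) *$E\exp\{\ell(x,e^{tT})\}\le\|A_t\|$ for $t=2^{-i}$, $i\ge1$.*

PROOF. Let $\mu_1$ be the uniform distribution on $\mathscr B(I,3)$. Let $\mu_2,\mu_3,\dots$ enumerate the laws of $e^{tT}$ for $t=2^{-i}$, together with the laws of $k\cdot W$ for uniform $k$ and for $W$ in a countable dense set. Put $r_i=\|A_{\mu_i}\|$, so that $0<r_i\le1$.

Let $f_0(x,V)$ be a positive, jointly Borel version of $(d\nu_V/d\nu)^{1/2}$. With all operators acting on the variable $V$, define

$$\tilde f_j=\prod_{i=1}^j\Big[\sum_{p=0}^\infty\{(1+j^{-1})r_i\}^{-p}M_{\mu_i}^p\Big]f_0,\qquad f_j(x,V)=\int\kappa_1(V,W)\tilde f_j(x,W)\,dW.$$

These functions take values in $(0,\infty]$. By commutativity, both satisfy

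$$M_{\mu_i}f\le(1+j^{-1})r_if,\qquad i\le j.\tag{3.1}$$

The corresponding series in the $A_{\mu_i}$ converge in norm. By (2.4) and Tonelli's theorem, there is $u_j=\Pi u_j$ in $L^2(\nu)$ such that, for each $V$,

$$f_j(\cdot,V)=U(V^{1/2})u_j\quad\text{almost everywhere.}\tag{3.2}$$

In particular, $f_j(x,I)<\infty$ for almost all $x$. Fix such an $x$ and suppress it.

If $d(V,W)\le1$, then $\mathscr B(V,2)\subset\mathscr B(W,3)$. So (3.1) with $i=1$ bounds the integral of $\tilde f_j$ over $\mathscr B(V,2)$ by $C\tilde f_j(W)$, where $C=2\operatorname{vol}\mathscr B(I,3)$. Integration against $\kappa_1(V,W)\,dW$ gives

$$\int_{\mathscr B(V,2)}\tilde f_j(W)\,dW\le Cf_j(V).\tag{3.3}$$

It follows that $f_j(W)\le C_0f_j(V)$ whenever $d(V,W)\le1$, with $C_0$ depending only on $m$. Thus $f_j$ is finite everywhere and $\tilde f_j$ is locally integrable.

Differentiating the kernel and using (3.3) bounds the derivatives of order $p$ of $f_j(g\cdot e^S)$ on $\|S\|\le1$ by $C_pf_j(g\cdot I)\le C_pC_0f_j(g\cdot e^S)$. Therefore

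$$\ell_j(x,V)=\log\{f_j(x,V)/f_j(x,I)\}$$

satisfies (ii), with constants that do not depend on $j$.

Let $\mathscr L_j$ be the set of smooth functions $l$ on $\mathscr V$ that vanish at $I$, obey these derivative bounds, and satisfy

$$\int\exp\{l(g\cdot W)-l(g\cdot I)\}\,\mu_i(dW)\le(1+j^{-1})r_i,\qquad g\in G,\ i\le j.$$

The sets $\mathscr L_j$ are convex, decreasing, and compact under locally uniform convergence. They are preserved by the linear action $(gl)(V)=l(g^{-1}\cdot V)-l(g^{-1}\cdot I)$. For almost all $x$, $\ell_j(x,\cdot)\in\mathscr L_j$. By (3.2) and continuity in $V$, for each $g$,

$$\ell_j(gx,\cdot)=g\ell_j(x,\cdot)\quad\text{for almost all }x.\tag{3.4}$$

By (ii), $|\ell_j(x,V)|$ is at most a constant times $d(I,V)$. So the $\ell_j$ are bounded in $L^2$ of the measure $\nu(dx)\,e^{-d(I,V)^2}dV$. By weak compactness and Mazur's lemma, some convex combinations of $\ell_j,\ell_{j+1},\dots$ converge in norm as $j\to\infty$. Along a subsequence they converge in $L^2(e^{-d(I,V)^2}dV)$ for almost every $x$, and hence locally uniformly, since $\mathscr L_1$ is compact. The limit is a Borel map into $\bigcap_j\mathscr L_j$ that satisfies (3.4).

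A Borel map between standard Borel $G$-spaces that is equivariant almost everywhere for each $g$ agrees almost everywhere with a strictly equivariant Borel map on an invariant conull Borel set [Zimmer (1984), Proposition B.5]. Take this version as $\ell$. Statements (i), (ii) and (iv) are immediate. Since $\ell(kx,V)=\ell(x,k'\cdot V)$, Theorem 2.1 gives (iii) on a dense set of $V$, and continuity extends it to all $V$. □

REMARK 3.1. On the sphere every $\ell_j$ equals $-\frac m4\log(\theta'V^{-1}\theta)$, so the construction returns (1.1). In general $\ell$ depends on the action and on $\nu$, but not on the unknown $P$. No closed form or concavity is asserted.

**4. Distribution theory.** Let $V_n$ be the maximizer of $L_n(V)=\operatorname{ave}\{\ell(x_i,V)\}$. It is left undefined if a maximizer does not exist or is not unique. By Theorem 3.1(i), replacing each $x_i$ by $gx_i$ replaces $V_n$ by $gV_ng'$. In this section $c$ and $C$ denote positive constants that depend only on $m$.

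THEOREM 4.1. *Suppose $m\ge3$ and Condition* 1.1 *holds. Let $x_1,x_2,\dots$ be a random sample from $P_V$, where $P\in\mathscr P$.*

(i) *For $0\le r\le1$, the probability that $V_n$ is undefined or that $d(V_n,V)>r$ is at most $Ce^{-cnr^2}$. In particular, $V_n\to V$ almost surely.*

(ii) *The law of $n^{1/2}\log(V^{-1/2}V_nV^{-1/2})$ converges to the normal law on $\mathscr S$ with mean zero and covariance $2\sigma(P)\,\mathrm{Id}$, where*

$$\sigma(P)\le\sigma^*\le1+2/m.$$

*The convergence is uniform in $P$ and $V$ in the bounded Lipschitz metric.*

PROOF. By equivariance, take $V=I$. Let $\psi(x)$ and $H(x)$ be the gradient and Hessian of $S\mapsto\ell(x,e^S)$ at zero. Both are bounded. The $K$-invariance of $P$ gives

$$E\psi=0,\qquad E(\psi\otimes\psi)=\alpha\,\mathrm{Id},\qquad EH=-\beta\,\mathrm{Id}$$

for scalars $\alpha\ge0$ and $\beta$. Integrating Theorem 3.1(iv) with respect to $P$ and expanding in $t$ gives

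$$1+\tfrac12bt^2(\alpha-\beta)+O(t^3)\le\|A_t\|.$$

By Lemma 2.1 and Theorem 2.1,

$$\beta\ge\alpha+1/(8\sigma^*)\ge1/16.\tag{4.1}$$

Hoeffding's inequality and the bound on third derivatives now give an $\epsilon>0$, depending only on $m$, with the following property. Outside an event of probability at most $Ce^{-cn}$, the Hessian of $L_n(e^S)$ is at most $-\mathrm{Id}/32$ throughout $\|S\|\le\epsilon$. It is shown below that

$$\Pr\{L_n(W)\ge0\text{ for some }W\text{ with }d(I,W)\ge\epsilon\}\le Ce^{-cn}.\tag{4.2}$$

Since $L_n(I)=0$, outside these two events the maximizer exists, is unique, and equals $e^{S_n}$ with $\|S_n\|<\epsilon$. The gradient vanishes at $S_n$, so $\|S_n\|\le32\|\operatorname{ave}\psi(x_i)\|$. A second application of Hoeffding's inequality and the Borel–Cantelli lemma prove (i).

Expanding the gradient gives

$$0=\operatorname{ave}\psi(x_i)+\{\operatorname{ave}H(x_i)\}S_n+O(\|S_n\|^2).$$

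Hence, uniformly in $P$,

$$n^{1/2}S_n=\beta^{-1}n^{1/2}\operatorname{ave}\psi(x_i)+O_p(n^{-1/2}).$$

The influence function $\psi/\beta$ is bounded by $C$, so the central limit theorem applies uniformly, with $2\sigma(P)=\alpha/\beta^2$. By (4.1), $\beta^2\ge4\alpha/(8\sigma^*)$. Thus $\sigma(P)\le\sigma^*$.

PROOF OF STATEMENT (4.2). Inequality (2.3), applied to the sphere, shows that $\Xi$ decays exponentially, since $s_1\ge d(I,V)/(4m^{1/2})$. As $\Xi$ is continuous and less than one away from $I$, there is $c_1>0$ such that $\Xi(W)\le e^{-c_1d(I,W)}$ whenever $d(I,W)\ge\epsilon/2$. Put

$$J_n=\int_{d(I,W)\ge\epsilon/2}\exp\{nL_n(W)\}\,dW.$$

Theorem 3.1(iii) gives $E\exp\{nL_n(W)\}\le\Xi(W)^n$. Since volume grows at most exponentially, $EJ_n\le Ce^{-nc_1\epsilon/4}$ for $n\ge n_0(m)$.

By Theorem 3.1(ii), $L_n$ has a Lipschitz constant $C_1$ depending only on $m$. Choose $0<\delta\le\epsilon/2$ with $C_1\delta\le c_1\epsilon/8$. On the event in (4.2),

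$$J_n\ge\operatorname{vol}\mathscr B(I,\delta)\,e^{-nc_1\epsilon/8}.$$

Markov's inequality gives (4.2) for $n\ge n_0$. Enlarging $C$ covers the remaining $n$. □

REMARK 4.1. The estimator $V_n$ is "most robust" in Tyler's sense on each of these sample spaces. Consider any estimator that is asymptotically normal about $V$, locally uniformly in $V$. At a regular $P$, the convolution theorem bounds its asymptotic covariance below by $2\sigma_0(P)\,\mathrm{Id}$, even if $P$ is known [van der Vaart (1998), Theorem 8.8]. Hence $\sup_P\sigma(P)=\sigma^*$. For every smooth real function of $V$, substituting $V_n$ minimizes the maximum asymptotic variance over $\mathscr P$ among such estimators. Unlike Tyler's estimator, $V_n$ is not claimed to be distribution-free.

**5. The least informative populations.** The case of equality in $\sigma_0(P)\le1+2/m$ is settled by means of a system of differential equations satisfied by the angular Gaussian root likelihood. For a unit vector $\theta$ and $\varepsilon=\pm1$, put

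$$e_{\theta,\varepsilon}(V)=(\theta'V^{-\varepsilon}\theta)^{-m/4},\qquad\lambda=m(m-1)/16.$$

Normal coordinates identify each tangent space of $\mathscr V$ with $\mathscr S$, up to the action of $K$. The curvature is $R(S,\psi)\psi=-\frac14[\psi,[\psi,S]]$, and the Ricci form is $-\frac m4\|\psi\|^2$.

Regard bilinear forms on $\mathscr S$ as arrays with four indices, with the Euclidean inner product. Let $\mathscr H$ be the subspace of totally symmetric arrays all of whose contractions vanish. It is $K$-invariant and orthogonal to $\mathrm{Id}$. The system is

$$\nabla^2f+(\lambda/N)f\,\mathrm{Id}\in\mathscr H\quad\text{at every point of }\mathscr V.\tag{5.1}$$

Its trace is $\Delta f=-\lambda f$.

Each $e_{\theta,\varepsilon}$ solves (5.1). The group permutes these functions up to constant factors, so it suffices to check this at $I$. The projection of $\theta^{\otimes4}$ on $\mathscr H$ is the form

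$$Z_\theta(S,S)=(\theta'S\theta)^2-\frac4{m+4}\theta'S^2\theta+\frac{2\|S\|^2}{(m+2)(m+4)}.$$

The Hessian of $e_{\theta,\varepsilon}$ at $I$ is

$$\frac{m(m+4)}{16}(\theta'S\theta)^2-\frac m4\theta'S^2\theta=\frac{m(m+4)}{16}Z_\theta(S,S)-\frac\lambda N\|S\|^2,$$

as required. The gradient at $I$ is $\varepsilon\frac m4(\theta\theta'-I/m)$, so $\|\nabla\log e_{\theta,\varepsilon}\|^2=\lambda$ everywhere.

LEMMA 5.1. *If $m\ge3$ and $f$ is a positive smooth solution of* (5.1), *then $\|\nabla\log f\|^2\le\lambda$. If equality holds everywhere, then $f$ is a constant multiple of some $e_{\theta,\varepsilon}$.*

PROOF. Write $\psi=\nabla\log f$, $q=\|\psi\|^2$ and $B=\nabla^2\log f$. Decompose orthogonally

$$\psi\otimes\psi=(q/N)\,\mathrm{Id}+Y+Z,$$

where $Z\in\mathscr H$ and $Y$ is orthogonal to both $\mathrm{Id}$ and $\mathscr H$. For $q>0$, put $y=\|Y\|^2/q^2$, so that $\|Z\|^2=(1-N^{-1}-y)q^2$.

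The symmetrization of $\psi\otimes\psi$ has squared norm $(q^2+2\operatorname{tr}\psi^4)/3$ and contraction $2\psi^2/3$. Removing its trace components leaves

$$\|Z\|^2=\frac{q^2+2\operatorname{tr}\psi^4}3-\frac{8(\operatorname{tr}\psi^4-q^2/m)}{3(m+4)}-\frac{4q^2}{3m(m+2)}.$$

For fixed $q$, this is strictly increasing in $\operatorname{tr}\psi^4$. The eigenvalues $\psi_i$ sum to zero, and hence

$$4\{(m^2-3m+3)q^2-m(m-1)\operatorname{tr}\psi^4\}=\sum_{i,j,k,l\text{ distinct}}(\psi_i-\psi_j)^2(\psi_k-\psi_l)^2.$$

It follows that $y\ge y_0$, where $y_0$ is the value of $y$ for $e_{\theta,\varepsilon}$. For $m\ge4$, equality holds only when $m-1$ of the eigenvalues coincide.

By (5.1),

$$B=-\frac{\lambda+q}N\,\mathrm{Id}-Y+B_0,\qquad B_0\in\mathscr H.$$

At a point where $q>0$ and $\nabla q=2B\psi=0$, the equation $\langle B,\psi\otimes\psi\rangle=0$ reads

$$\langle B_0,Z\rangle=q\{(\lambda+q)/N+yq\}.$$

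In particular $Z\ne0$. The Cauchy–Schwarz inequality then gives

$$\frac{\|B\|^2}q\ge\Phi(q,y):=\frac{(\lambda+q)^2}{Nq}+yq+\frac{\{(\lambda+q)/N+yq\}^2}{(1-N^{-1}-y)q},\tag{5.2}$$

with equality exactly when $B_0$ is a multiple of $Z$. The function $\Phi$ is strictly increasing in $y$, and strictly increasing in $q$ for $q\ge\lambda$.

Since $\Delta\log f=-\lambda-q$, Bochner's formula is

$$\tfrac12\Delta q+\langle\psi,\nabla q\rangle=\|B\|^2-mq/4.\tag{5.3}$$

For $e_{\theta,\varepsilon}$, one has $q\equiv\lambda$, $Z=(m/4)^2Z_\theta$ and $B_0=(4/m)Z$. Thus (5.2) is an equality in this case, and (5.3) gives $\Phi(\lambda,y_0)=m/4$.

By Harnack's inequality and interior elliptic estimates, the positive solutions of (5.1) with $f(I)=1$ form a compact set in the smooth topology. This set is preserved by $f\mapsto f(g\cdot V)/f(g\cdot I)$. So the supremum of $q$ over all solutions and all points is attained. At a point where it is attained, (5.2) and (5.3) give $\Phi(q,y)\le m/4=\Phi(\lambda,y_0)$. Therefore $q\le\lambda$.

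Now suppose $q\equiv\lambda$. Then (5.2) and (5.3) force $y=y_0$ and equality in (5.2) at every point. The ratio of $B_0$ to $Z$ is determined by $(q,y)$, and so

$$\nabla\psi=B=-(2\lambda/N)\,\mathrm{Id}-Y+(4/m)Z.\tag{5.4}$$

The right side is a fixed $K$-equivariant polynomial in $\psi$. In a parallel frame along a geodesic, (5.4) is therefore an ordinary differential equation for $\psi$. It follows that $\psi(I)$ determines $f/f(I)$. It remains to show that $\psi(I)=\varepsilon\frac m4(\theta\theta'-I/m)$ for some $\theta$ and $\varepsilon$. For $m\ge4$, this follows from $y=y_0$ and $q=\lambda$.

For $m=3$, note that $B\psi=0$. The integral curves of $\psi$ are thus geodesics along which $\psi$, and by (5.4) also $B$, is parallel. The Riccati identity $\nabla_\psi B+B^2+R(\cdot,\psi)\psi=0$ reduces to $B^2S=\frac14[\psi,[\psi,S]]$. So the five eigenvalues of $B$ are $0$, $0$ and the three numbers $(\psi_i-\psi_j)/2$, $i<j$, each with some sign. Any such sum is zero or a difference $\psi_i-\psi_j$. Since $\operatorname{tr}B=-2\lambda=-3/4$, two eigenvalues of $\psi$ differ by $3/4$. Together with $\sum\psi_i=0$ and $\sum\psi_i^2=3/8$, this gives the eigenvalues $\pm(\frac12,-\frac14,-\frac14)$, as required. □

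THEOREM 5.1. *Suppose $m\ge3$ and Condition* 1.1 *holds. A population $P\in\mathscr P$ is regular with $\sigma_0(P)=1+2/m$ if and only if there are a measurable unit vector $\theta(x)$ and a measurable sign $\varepsilon(x)$ such that, for every $V$,*

$$P_V(dx)=\{\theta(x)'V^{-\varepsilon(x)}\theta(x)\}^{-m/2}\,P(dx).\tag{5.5}$$

PROOF. If (5.5) holds, then $P$ is regular and the score has squared norm $4\lambda$. So $\sigma_0(P)=N/(8\lambda)=1+2/m$.

For the converse, let $u$ be the root density of $P$. Put

$$\phi(V)=\rho(P,P_V)=\langle A_Vu,u\rangle,\qquad\xi_t=E\,\Xi(e^{tT})=1-\frac{b\lambda t^2}{2N}+o(t^2).$$

By Theorem 2.1, the operator $D_t=\xi_t-A_t$ is positive semidefinite and the function $\chi=\Xi-\phi$ is nonnegative. The hypothesis and (1.3) give $\langle D_tu,u\rangle=o(t^2)$. By (2.1) and commutativity,

$$|M_t\phi(V)-\xi_t\phi(V)|=|\langle A_VD_t^{1/2}u,D_t^{1/2}u\rangle|\le\langle D_tu,u\rangle.$$

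Since $M_t\Xi=\xi_t\Xi$, it follows that $M_t\chi=\xi_t\chi+o(t^2)$ uniformly. Integrating against a test function and using (2.5) gives $\Delta\chi=-\lambda\chi$ in the sense of distributions. Thus $\chi$ is smooth, nonnegative and superharmonic. As $\chi(I)=0$, the minimum principle gives $\phi=\Xi$.

The vectors $U(V^{1/2})u$ therefore have the same inner products as the functions $\theta\mapsto e_{\theta,1}(V)$ in $L^2$ of the sphere. A linear isometry carries the second family to the first. Hence $V\mapsto U(V^{1/2})u$ is smooth as a map into $L^2(\nu)$. It satisfies the linear equations (5.1) and $M_1f=\xi_1f$, and its gradient has squared norm $\lambda$ at every $V$.

Take a nonnegative jointly Borel version of this map. By Fubini's theorem it is locally integrable in $V$ for almost all $x$. Applying $\xi_1^{-1}M_1$ gives another version $f(x,V)$, which is smooth in $V$ and whose pointwise derivatives are versions of the $L^2$ derivatives. For almost all $x$, the function $f(x,\cdot)$ satisfies (5.1) on a countable dense set, and hence everywhere. By the minimum principle it is either positive or identically zero. For each $V$,

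$$\int\{\lambda f(x,V)^2-\|\nabla f(x,V)\|^2\}\,\nu(dx)=0.$$

The integrand is nonnegative by Lemma 5.1. By continuity, for almost all $x$ it vanishes at every $V$. The second part of Lemma 5.1 now gives (5.5). Finally, $\theta\theta'$ and $\varepsilon$ are measurable because they are determined by $\nabla\log f(x,I)$. □

REMARK 5.1. Under (5.5), the pair $(\theta\theta',\varepsilon)$ is sufficient for $V$. Given $\varepsilon$, the axis $\pm\theta$ is angular Gaussian with matrix $V^\varepsilon$. It represents a random line when $\varepsilon=1$ and the normal of a random hyperplane when $\varepsilon=-1$. Every other regular population covered by Theorem 5.1 carries strictly more Fisher information about shape.

**6. Estimating shape when $m=2$.** The proof of (2.2) needs a third coordinate. In the plane, Theorem 2.2 gives $\sigma^*\ge2=1+2/m$, so Tyler's model is the most favorable case. There is no upper bound. The example below uses a standard source of almost invariant vectors, an infinite cyclic cover of a compact surface.

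THEOREM 6.1. *For $m=2$, there is a sample space satisfying Condition* 1.1 *on which $V$ is identifiable and $\sigma^*=\infty$. Moreover, for every $n$, every estimator $\tilde V_n$ and every $r>0$,*

$$\sup_{P\in\mathscr P,\,V\in\mathscr V}\Pr\{d(\tilde V_n,V)>r\}=1.$$

PROOF. Let $\Gamma\subset SL(2,\mathbb R)$ be the inverse image of the fundamental group of a compact hyperbolic surface of genus two. Then $G/\Gamma$ is compact, and there is a homomorphism $\zeta$ from $\Gamma$ onto the integers. Let $\mathscr X=G/\ker\zeta$, and let $\nu$ be its invariant measure. This measure is infinite and an invariant density is constant, so Condition 1.1 holds.

To check identifiability, suppose $P=Q_V$ with $P,Q\in\mathscr P$ and $V\ne I$. The stabilizer of $P$ contains $K$ and all the matrices $V^{1/2}kV^{-1/2}$. The largest singular values of the latter fill an interval $[1,s]$ with $s>1$. By the singular value decomposition, the stabilizer contains a neighborhood of the identity, and hence all of $G$. This contradicts Condition 1.1.

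Choose a smooth, compactly supported $\omega\ge0$ on $G$ with $\omega(kg)=\omega(g)$ and $\sum_{\gamma\in\Gamma}\omega(g\gamma)=1$. The function $\tau(g)=-\sum_\gamma\zeta(\gamma)\omega(g\gamma)$ satisfies

$$\tau(kg\gamma)=\tau(g)+\zeta(\gamma).$$

It therefore defines a $K$-invariant function on $\mathscr X$. The space $\mathscr X$ is a union of copies of a relatively compact fundamental domain for $\Gamma$, indexed by the integers $j$, on which $\tau=j+O(1)$. So for $\delta>0$ there is $P^\delta\in\mathscr P$ with density proportional to $1/\cosh(\delta\tau)$.

The difference $\tau(g^{-1}x)-\tau(x)$ descends to a smooth function on $G\times G/\Gamma$. By compactness of $G/\Gamma$, it and its derivatives in $g$ are bounded in $x$, locally uniformly in $g$. It follows that $P^\delta$ is regular with score bounded by $C\delta$, and so $\sigma^*=\infty$. It also follows that

$$|\log(dP^\delta_V/dP^\delta)|\le C(V)\,\delta.$$

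Choose $J$ shapes at mutual distances greater than $2r$. For fixed $n$, the total variation distances between the corresponding laws of the sample tend to zero with $\delta$. The events $\{d(\tilde V_n,V)\le r\}$ for these shapes are disjoint, so one of them has probability at most $J^{-1}+o(1)$ under its own shape. Let $\delta\to0$ and then $J\to\infty$. □

## REFERENCES

ADROVER, J. G. (1998). Minimax bias-robust estimation of the dispersion matrix of a multivariate distribution. *Ann. Statist.* **26** 2301–2320.

CHENG, S. Y. and YAU, S. T. (1975). Differential equations on Riemannian manifolds and their geometric applications. *Comm. Pure Appl. Math.* **28** 333–354.

CIOBOTARU, C. and MAZZA, C. (2020). Geometrical and statistical properties of $M$-estimates of scatter on Grassmann manifolds. arXiv:1812.11605.

COWLING, M., HAAGERUP, U. and HOWE, R. (1988). Almost $L^2$ matrix coefficients. *J. Reine Angew. Math.* **387** 97–110.

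DÜMBGEN, L., PAULY, M. and SCHWEIZER, T. (2015). $M$-functionals of multivariate scatter. *Statist. Surv.* **9** 32–105.

HALLIN, M., OJA, H. and PAINDAVEINE, D. (2006). Semiparametrically efficient rank-based inference for shape II. Optimal $R$-estimation of shape. *Ann. Statist.* **34** 2757–2789.

HELGASON, S. (1984). *Groups and Geometric Analysis*. Academic, Orlando.

HOWE, R. E. and MOORE, C. C. (1979). Asymptotic properties of unitary representations. *J. Funct. Anal.* **32** 72–96.

HOWE, R. and TAN, E. C. (1992). *Non-Abelian Harmonic Analysis*. Springer, New York.

HUBER, P. J. (1964). Robust estimation of a location parameter. *Ann. Math. Statist.* **35** 73–101.

KAZHDAN, D. A. (1967). Connection of the dual space of a group with the structure of its closed subgroups. *Funct. Anal. Appl.* **1** 63–65.

LAU, L. C. and RAMACHANDRAN, A. (2025). Optimal bounds for Tyler's $M$-estimator for elliptical distributions. arXiv:2510.13751.

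LI, P. and WANG, J. (2002). Complete manifolds with positive spectrum, II. *J. Differential Geom.* **62** 143–162.

NEVO, A. and ZIMMER, R. J. (2002). A structure theorem for actions of semisimple Lie groups. *Ann. of Math.* **156** 565–594.

OH, H. (2002). Uniform pointwise bounds for matrix coefficients of unitary representations and applications to Kazhdan constants. *Duke Math. J.* **113** 133–192.

SHALOM, Y. (2000). Rigidity, unitary representations of semisimple groups, and fundamental groups of manifolds with rank one transformation group. *Ann. of Math.* **152** 113–182.

SULLIVAN, D. (1987). Related aspects of positivity in Riemannian geometry. *J. Differential Geom.* **25** 327–351.

TYLER, D. E. (1983). Robustness and efficiency properties of scatter matrices. *Biometrika* **70** 411–420.

TYLER, D. E. (1987). A distribution-free $M$-estimator of multivariate scatter. *Ann. Statist.* **15** 234–251.

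VAN DER VAART, A. W. (1998). *Asymptotic Statistics*. Cambridge Univ. Press.

ZIMMER, R. J. (1984). *Ergodic Theory and Semisimple Groups*. Birkhäuser, Boston.
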